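# Finite Termination and Exact Worst-Case Rates for the Proximal Column Generation Method in Convex Conic Optimization

Claude

*Autonomous unpublished manuscript*

We study Auslender's proximal extension (PECGM) of the Dantzig-Wolfe method on convex conic programs satisfying Slater's condition, with a fixed proximal parameter and exactly solved subproblems. We prove that it terminates finitely on linear programs over a polytope, although its columns need not be vertices. For a Lipschitz constraint map with values in $\mathbb R^m$, $m\ge2$, and growth of order $p\ge2$ at a unique solution, the worst-case number of iterations for accuracy $\varepsilon$ has the exact order $\varepsilon^{-\kappa}$, where $\kappa=\frac{m+1}2-\frac{m+3}{2p}$. Without growth or uniqueness the exact exponent is $\frac{m+1}2$. Finally, the primal sequence may fail to converge. The lower bounds and this last example use the freedom left by the method in the choice of an optimal multiplier.

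Keywords: Column generation, proximal method, conic programming, finite termination, worst-case complexity, growth condition

## 1. Introduction

Let $Q\subset\mathbb R^n$ be compact and convex, let $K\subset\mathbb R^m$ be a pointed closed convex cone with nonempty interior, and set $K_*=\{u\mid\langle u,z\rangle\ge0\ \forall z\in K\}$. Let $f:Q\to\mathbb R$ and $F:Q\to\mathbb R^m$ be continuous, with $f$ and all the functions $\langle u,F(\cdot)\rangle$, $u\in K_*$, convex. Consider the problem

$$(P)\quad v_P=\min\{f(x)\mid x\in C\},\qquad C=\{x\in Q\mid -F(x)\in K\},$$

with solution set $S$ and Lagrangian $L(x,u)=f(x)+\langle u,F(x)\rangle$. We suppose that a point $x_1\in Q$ with $-F(x_1)\in\operatorname{int}K$ is given.

Our subject is the algorithm **PECGM** of Auslender [1]. Given the columns $x_1,\dots,x_k$, it computes a solution $\lambda^k$ of the master program

$$(P_k)\quad \alpha_k=\min\Big\{\sum_{j=1}^k\lambda_jf(x_j)\ \Big|\ -\sum_{j=1}^k\lambda_jF(x_j)\in K,\ \sum_{j=1}^k\lambda_j=1,\ \lambda\ge0\Big\}$$

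and sets $y^k=\sum_j\lambda_j^kx_j$. It also computes a solution of the dual of $(P_k)$, that is, a vector such that

$$u^k\in K_*,\qquad L(x_j,u^k)\ge\alpha_k,\quad j=1,\dots,k.\tag{1}$$

The next column is

$$x_{k+1}\in\operatorname{argmin}\Big\{L(x,u^k)+\frac\gamma2\|x-y^k\|^2\ \Big|\ x\in Q\Big\}.\tag{2}$$

We call *run* any sequence obtained in this way, whatever the choice of $\lambda^k$ and $u^k$. For $\gamma=0$ we recover the method **ECGM** of Dantzig and Wolfe [2], [12], whose dual form is Kelley's cutting plane method.

For $\gamma>0$ it is proved in [1] that the limit points of $\{y^k\}$ belong to $S$, and the proximal term is motivated by the strong convexity that it gives to (2). Its effect on the number of iterations is not examined there. The proximal point method itself terminates on linear programs, has a known rate, and generates a convergent sequence [13], [5], [7]. This leads to three questions.

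The first is whether **PECGM** terminates on linear programs. Both of its parents do, but neither proof applies: the columns range over a continuum, and they are in general infeasible. In Section 3.1 we prove finite termination, with an explicit bound, for piecewise affine data and a polyhedral cone. No uniqueness or nondegeneracy is needed.

The second is how many columns are needed for accuracy $\varepsilon$. Suppose that $m\ge2$, that $F$ is Lipschitz, and that $f$ has growth of order $p\in[2,\infty)$ on $C$ at a unique solution. Put $p=\infty$ if no growth is assumed. In Sections 3.2 and 3.3 we show that the worst case over all runs has the exact order $\varepsilon^{-\kappa}$, where

$$\kappa=\frac{m+1}2-\frac{m+3}{2p}.\tag{3}$$

For **ECGM** the exponent lies between $\frac{m-2}2$ and $\frac{m-1}2$ for every $p$ (Section 4). Thus under quadratic growth, where $\kappa=\frac{m-1}4$, the proximal term roughly halves the exponent for large $m$. Without growth it costs at least a factor $1/\varepsilon$.

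The third is whether the whole sequence $\{y^k\}$ converges. Section 3.4 gives a negative answer, with a linear objective, three linear constraints and a nonpolyhedral set $Q$.

The closest earlier works that we know are the following. García, Marín and Patriksson [6] give finite convergence results for column generation with nonlinear subproblems, in a setting where the columns are feasible and no constraint is dualized. Luna, Sagastizábal and Solodov [11] prove asymptotic convergence of Dantzig-Wolfe methods with regularized subproblems for variational inequalities. For Kelley's method a packing argument gives $O(\varepsilon^{-m})$ iterations (see [10]), and an example of Nemirovski ([8], Section XV.1.1) gives the lower exponent $\frac{m-2}2$. Our lower bounds borrow from that example the idea of spreading multipliers over a sphere. Our upper bound counts caps in a thin shell, in the spirit of Dudley's approximation of convex bodies [4]. The added difficulty is that the cuts produced by (2) do not support one fixed function, since the center $y^k$ moves.

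## 2. Theoretical results

### 2.1. Preliminaries

Unless otherwise stated, $\gamma>0$. Set

$$\Delta_k=\alpha_k-v_P,\qquad d_k=x_{k+1}-y^k,\qquad r_k=\alpha_k-L(x_{k+1},u^k).$$

By convexity $y^k\in C$ and $v_P\le f(y^k)\le\alpha_k$. The sequence $\{\Delta_k\}$ is nonincreasing, and we denote by $k(\varepsilon)$ the number of indices with $\Delta_k>\varepsilon$. We often use that $L(z,u)\le f(z)$ for $z\in C$, $u\in K_*$.

Let $\sigma>0$ be the radius of a ball centered at $-F(x_1)$ and contained in $K$. From (1) we get $\sigma\|u^k\|\le-\langle u^k,F(x_1)\rangle\le\Delta_1$, so that

$$\|u^k\|\le\Delta_1/\sigma.\tag{4}$$

The optimality condition for (2) says that $x_{k+1}$ minimizes $L(\cdot,u^k)+\gamma\langle d_k,\cdot\rangle$ on $Q$, that is,

$$L(x,u^k)\ge\alpha_k-r_k-\gamma\langle d_k,x-x_{k+1}\rangle\quad\forall x\in Q.\tag{5}$$

Taking $x=y^k$, and then $x=z\in S$, we obtain

$$r_k\ge L(y^k,u^k)-L(x_{k+1},u^k)\ge\gamma\|d_k\|^2,\tag{6}$$

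$$\Delta_k\le r_k+\gamma\|d_k\|\,\|y^k-z\|.\tag{7}$$

If $r_k=0$, then $d_k=0$, $\Delta_k=0$ and $\min_QL(\cdot,u^k)=v_P$. In that case $y^k$ solves $(P)$ and $u^k$ solves its Lagrangian dual, so $r_k=0$ is a valid stopping test.

### 2.2. Two counting lemmas

The first lemma is a simple case of the polynomial method for spherical codes [3].

**Lemma 2.1.** *A family of unit vectors of $\mathbb R^n$ with pairwise inner products at most $\frac1{2n}$ has at most $4n$ members.*

**Proof.** Let $(t_{ij})$ be the Gram matrix of $q$ members and let $a=\frac1{2n}$. We have $\sum t_{ij}\ge0$. Since the rank is at most $n$, we also have $\sum t_{ij}^2\ge q^2/n$. Hence

$$\frac{q^2}{2n}\le\sum_{i,j}(t_{ij}-a)(t_{ij}+1)\le2q,$$

the terms with $i\ne j$ being nonpositive. □

**Lemma 2.2.** *Let $m\ge2$ and $0<\rho\le T$. For $k$ in a set $I$ of integers, let $u^k,g_k\in\mathbb R^m$ satisfy $\|u^k\|\le R$, $\|g_k\|\le G$, and let the reals $\alpha_k$ be nonincreasing and lie in an interval of length $T$. Suppose that for $i,k\in I$*

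$$\langle g_k,u^i-u^k\rangle\ge-T,\tag{8}$$

$$\langle g_k,u^i-u^k\rangle\ge\rho-(\alpha_k-\alpha_i)\quad\text{if }i>k.\tag{9}$$

*Then $|I|\le c_m\,\frac T\rho\big(1+\frac{RG}\rho\big)^{(m-1)/2}$, where $c_m$ depends only on $m$.*

**Proof.** By scaling we may take $R=1$. If $\|g_k\|\le\rho/4$, then (9) gives $\alpha_k-\alpha_i\ge\rho/2$ for all $i>k$. There are at most $1+2T/\rho$ such indices.

Divide the other indices into the classes $\tau<\|g_k\|\le2\tau$, where $\tau=2^l\rho/4<G$, $l\ge0$. Fix a class and set

$$h=\min(1,T/\tau),\qquad\eta=\rho/(8\tau)\le h/2.$$

Split the class into at most $2T/(h\tau)$ groups, in each of which $\alpha_k$ varies by at most $h\tau$. For $k$ in a group $J$, define

$$\nu_k=-\frac{g_k}{\|g_k\|},\qquad R_k=1+\frac{\alpha_k-\inf_{i\in J}\alpha_i}\tau\in[1,1+h],$$

$$\Gamma_k=\{u\mid\|u-u^k\|\le R_k,\ \langle\nu_k,u-u^k\rangle>R_k-\eta\}.$$

If $i>k$ belong to $J$, then (9) yields $\langle\nu_k,u^i-u^k\rangle\le-4\eta+R_k-R_i$. The ball with center $u^i$ and radius $R_i$ therefore misses $\Gamma_k$, and the caps $\Gamma_k$ are disjoint. Each cap contains, up to its base, a cone of height $\eta$ and base radius $\sqrt\eta$. Its volume is thus at least a constant times $\eta^{(m+1)/2}$.

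Let $U$ be the closed convex hull of $\{u^i\mid i\in J\}$, a subset of the unit ball. By (8), every $u\in\Gamma_k$ satisfies $\operatorname{dist}(u,U)\ge1-\eta-T/\tau$. Hence all the caps lie in

$$\{u\mid1-2h\le\operatorname{dist}(u,U)\le1+h\},$$

the first inequality being vacuous when $h=1$. This set has volume $O(h)$, with a constant depending only on $m$. This follows from Steiner's formula if $h<1/4$, and is trivial otherwise.

Consequently $|J|=O(h\eta^{-(m+1)/2})$, and the class has $O\big(\frac T\rho(\frac\tau\rho)^{(m-1)/2}\big)$ elements. Since $m\ge2$, the sum over $\tau$ is geometric. □

## 3. Convergence of the proximal column generation method

### 3.1. Finite termination

We say that the data are *piecewise affine* if $Q$ is a finite union of polytopes on each of which $f$ and $F$ are affine. The relative interiors of the nonempty faces of these polytopes are called *cells*, and they cover $Q$. If moreover $K$ is polyhedral, Hoffman's error bound [9] provides $H>0$ such that

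$$\operatorname{dist}(x,S)\le H\,(f(x)-v_P)\quad\forall x\in C.\tag{10}$$

**Theorem 3.1.** *Suppose that the data are piecewise affine with $N$ cells and that (10) holds. Then in every run the number of indices $k$ with $r_k>0$ is at most*

$$1+2N(4n+1)(1+16n\gamma H^2\Delta_1).$$

*In particular, if $Q$ is a polytope, $f,F$ are affine and $K=\mathbb R^m_+$, then **PECGM** stops with a primal and a dual solution after finitely many iterations.*

**Proof.** Assign to each index $k$ a cell containing $x_{k+1}$, and let $k<j$ have the same cell. The function $L(\cdot,u^j)+\gamma\langle d_j,\cdot\rangle$ is affine on this relatively open convex set and attains its minimum over $Q$ at $x_{j+1}$. Hence it also attains this minimum at $x_{k+1}$. Since $L(x_{k+1},u^j)\ge\alpha_j$, we deduce

$$\gamma\langle d_j,x_{k+1}-z\rangle\le f(z)-\alpha_j\quad\forall z\in C,\tag{11}$$

$$d_j=0\ \Longrightarrow\ r_j=0.\tag{12}$$

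Let $z^k$ be the projection of $y^k$ on $S$, so that $\|y^k-z^k\|\le H\Delta_k$. Set $\zeta_k=x_{k+1}-z^k$ and $\ell=1/(\gamma H)$. We distinguish three kinds of indices.

*a) $\zeta_k=0$.* Then $x_{k+1}\in S$ and $\Delta_{k+1}=0$. Every index of this kind except the first therefore has $y^k=z^k$ and $d_k=0$. By (12), at most $1+N$ indices of this kind have $r_k>0$.

*b) $0<\|\zeta_k\|\le\ell$.* If $k<j$ are of this kind and have the same cell, then (11) with $z=z^k$ gives

$$\langle\zeta_j,\zeta_k\rangle=\langle d_j,\zeta_k\rangle+\langle y^j-z^j,\zeta_k\rangle\le-\Delta_j/\gamma+H\Delta_j\ell=0.$$

By Lemma 2.1 there are at most $4nN$ such indices.

*c) $\|\zeta_k\|>\ell$.* Cover $[v_P,\alpha_1]$ by at most $1+32n\gamma H^2\Delta_1$ intervals of length $\omega=\gamma\ell^2/(32n)$. Consider the indices of this kind which have a given cell and whose values $\alpha_k$ lie in a given interval. For two of them, $k<j$, inequality (11) with $z=y^k$ gives $\gamma\langle d_j,d_k\rangle\le\omega$. By Lemma 2.1, at most $4n$ of them satisfy $\|d_k\|\ge\ell/4$.

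Suppose that two of them, $k<j$, satisfy $\|d_k\|,\|d_j\|<\ell/4$. Then (11) with $z=z^k$ gives

$$\Delta_j\le\gamma\|d_j\|\,\|\zeta_k\|\le\frac1{4H}\Big(\frac\ell4+H\Delta_j+H\omega\Big).$$

Since $H\omega\le\ell/32$, we get $H\Delta_j<\ell/8$. This contradicts $H\Delta_j\ge\|\zeta_j\|-\|d_j\|>3\ell/4$.

Thus each pair formed by a cell and an interval carries at most $4n+1$ indices of the third kind. Adding the three counts ends the proof. □

**Remark 3.2.** The linear dependence on $\gamma H^2\Delta_1$ cannot be improved. If $F$ is constant, **PECGM** is the proximal point method. For $f(x)=x/H$ on $[0,1]$ and $x_1=1$, it takes at least $\gamma H=\gamma H^2\Delta_1$ steps.

### 3.2. Bounds for the number of columns

For $2\le p\le\infty$ we introduce the growth condition

$$(G_p)\quad\exists x^*\in S,\ H>0:\qquad\|x-x^*\|\le H\,(f(x)-v_P)^{1/p}\quad\forall x\in C.$$

For $p<\infty$ it implies $S=\{x^*\}$. For $p=\infty$ we read it as $\|x-x^*\|\le H$, which is no restriction.

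**Theorem 3.3.** *Suppose that $m\ge2$, that $F$ is $M$-Lipschitz on $Q$, and that $(G_p)$ holds. Let $\kappa$ be given by (3). Then every run satisfies*

$$k(\varepsilon)\le c\,\varepsilon^{-\kappa}\quad\forall\varepsilon>0,$$

*where $c$ depends only on $m$, $\gamma$ and upper bounds for $M$, $H$, $1/\sigma$, $\operatorname{diam}Q$ and $\max_Qf-\min_Qf$.*

**Proof.** The symbol $\lesssim$ hides constants of the stated kind. By (4) and (1),

$$\Delta_k\lesssim1,\qquad\|u^k\|\lesssim1,\qquad r_k\le L(x_1,u^k)-L(x_{k+1},u^k)\lesssim1.$$

Fix $0<\Delta\le\Delta_1$ and let $I=\{k\mid\Delta<\Delta_k\le2\Delta\}$. Since $p\ge2$, there is a constant $A$ such that $w=A\Delta^{1/p}$ satisfies

$$w\ge\sqrt{\Delta/\gamma},\qquad\|y^k-x^*\|\le w\quad\forall k\in I.$$

It suffices to prove that

$$|I|\lesssim\frac{w^2}\Delta\Big(\frac w\Delta\Big)^{(m-1)/2}.\tag{13}$$

Indeed the right side is a constant times $\Delta^{-\kappa}$ with $\kappa\ge1/4$, and we can sum over $\Delta=2^l\varepsilon$.

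We will split $I$ into subsets, and find for each of them vectors $g_k$ and a number $\rho>0$ such that

$$\langle g_k,u^i-u^k\rangle\ge L(x_{k+1},u^i)-\alpha_k+\rho\tag{14}$$

for all $i,k$ in the subset. By (1), this implies (9). By (5) at iteration $i$, it implies (8) provided that

$$T\ge\Delta+r_i+\gamma\|d_i\|\,\|x_{k+1}-x_{i+1}\|\tag{15}$$

on the subset. Such a $T$ also bounds the variation of $\alpha_k$ on $I$.

*i) Indices with $r_k\le\Delta/2$.* By (7) and (6),

$$\frac\Delta{2\gamma w}\le\|d_k\|\le w.$$

Consider a nonempty class $\delta\le\|d_k\|<2\delta$, where $\delta=2^l\Delta/(2\gamma w)$, $l\ge0$. Take

$$g_k=F(x_{k+1})-F(y^k),\qquad\|g_k\|\le2M\delta.$$

The feasibility of $y^k$ gives $\langle g_k,u^i\rangle\ge L(x_{k+1},u^i)-f(x_{k+1})$. On the other hand, (6) gives

$$\langle g_k,u^k\rangle\le f(y^k)-f(x_{k+1})-\gamma\|d_k\|^2\le\alpha_k-f(x_{k+1})-\gamma\delta^2.$$

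Thus (14) holds with $\rho=\gamma\delta^2$. Since $\Delta\le2\gamma\delta w$ and $\|x_{k+1}-x_{i+1}\|\le4w$, inequality (15) holds with $T=11\gamma\delta w\ge\rho$.

As $\delta\le w\lesssim1$, Lemma 2.2 shows that the class has $\lesssim w\,\delta^{-(m+1)/2}$ elements. The sum over $l$ satisfies (13).

*ii) Indices with $r_k>\Delta/2$.* Consider a nonempty class $r<r_k\le2r$, where $r=2^l\Delta/2$, $l\ge0$. Set

$$\delta=\sqrt{2r/\gamma},\qquad W=w+\delta\le2^{1+l/2}w,\qquad T=4\gamma\delta W.$$

On the class we have $\|d_k\|\le\delta$ and $\|x_{k+1}-x^*\|\le W$. Since $\Delta\le2r\le\gamma\delta W$, inequality (15) holds.

By (5), the numbers

$$b_k=-\langle u^k,F(x^*)\rangle=v_P-L(x^*,u^k)$$

lie in $[0,T]$. Split the class into $\lesssim T/r$ subsets on each of which $b_k$ varies by at most $r/2$. Take

$$g_k=F(x_{k+1})-F(x^*),\qquad\|g_k\|\le MW.$$

The identity

$$\langle g_k,u^i-u^k\rangle=L(x_{k+1},u^i)-\alpha_k+r_k+b_i-b_k$$

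shows that (14) holds on each subset with $\rho=r/2$. Since $r\lesssim1$, we have $1\lesssim\delta/r\le W/r$. By Lemma 2.2, the number of elements of the class is

$$\lesssim\Big(\frac Tr\Big)^2\Big(\frac Wr\Big)^{(m-1)/2}\lesssim\frac{w^2}\Delta\Big(\frac{2^{-l/2}w}\Delta\Big)^{(m-1)/2}.$$

The sum over $l$ again satisfies (13). □

### 3.3. The bounds are attained

In the examples we take $\gamma=1$. The general case follows by multiplying $f$ and the multipliers by $\gamma$. We use $K=\mathbb R^m_+$ and the notation

$$e=(1,\dots,1)/\sqrt m,\qquad\beta=3\sqrt m,\qquad u=\beta e+q.$$

All the components of $u$ are positive when $\|q\|<3$.

**Theorem 3.4.** *Let $m\ge2$.*

*i) For each $p\in[2,\infty)$ there are a problem satisfying $(G_p)$, with $n=m+1$, $K=\mathbb R^m_+$, $f$ Lipschitz and $F$ linear, a run, and $c'>0$ such that $k(\varepsilon)\ge c'\varepsilon^{-\kappa}$ for all small $\varepsilon$.*

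*ii) For $p=\infty$ the same holds with a problem and a run depending on $\varepsilon$. Both $c'$ and the constant $c$ of Theorem 3.3 are independent of $\varepsilon$.*

**Proof.** Write $x=(w,t)\in\mathbb R\times\mathbb R^m$ and let

$$Q=[0,1]\times\{\|t\|\le1\},\qquad f(x)=h(w)+\|t\|-\beta\langle e,t\rangle,\qquad F(x)=t.$$

In case i), $h(w)=aw^p/p$ with $a=1/(10p)$. In case ii), $h(w)=aw$ with $a=8\varepsilon\le1/20$. On $C$ we have $f\ge h(w)+\|t\|$, so $v_P=0$ and $(G_p)$ holds. Moreover

$$L(x,u)=h(w)+\|t\|+\langle q,t\rangle.$$

Let $\pi$ be the proximal map of $h$ on $[0,1]$. If $y^k=(w,0)$, then (2) gives

$$x_{k+1}=\begin{cases}(\pi(w),0)&\text{if }\|q\|\le1,\\(\pi(w),-\tau\nu)&\text{if }q=(1+\tau)\nu,\ \|\nu\|=1,\ 0\le\tau\le1.\end{cases}\tag{16}$$

*The first iterations.* Start from $x_1=(1,-e)$. Then $u^1=0$ and $x_2=(\pi(1),e)$. The solution of $(P_2)$ is $(\frac12,\frac12)$, and $q=\frac12(h(1)-h(\pi(1)))e$ satisfies (1). By (16), $x_3=(w_0,0)$, where $w_0\ge9/10$.

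Set $w_{l+1}=\pi(w_l)$, $s_l=w_l-w_{l+1}$ and $\tau_l=s_l/2$. In case ii) we consider only the indices $l$ with $w_l>1/8$. In both cases $s_l=h'(w_{l+1})$, and

$$s_l/2\le s_{l+1}\le s_l\le1/20,\qquad s_l^2\le h(w_l)-h(w_{l+1})\le2s_l^2.\tag{17}$$

This is immediate in case ii). In case i) it follows from $w_l\le(1+a)w_{l+1}$ and $(1+a)^p\le2$.

Let $V_l$ be a maximal set of unit vectors $\nu$ with $|\langle\nu,e\rangle|\le1/2$ and mutual distances at least $\sqrt{10s_l}$. By comparison of areas, $|V_l|$ is at least a constant times $s_l^{-(m-1)/2}$.

*The run.* Phase $l$ begins once the column $(w_l,0)$ has been generated. If $l$ is even, we use successively $q=(1+\tau_l)\nu$ for all $\nu\in V_l$, and then $q=0$. If $l$ is odd, we use only $q=0$.

We claim that for each of these choices every existing column satisfies $L\ge h(w_l)$. We also claim that at any time in the phase, $q=0$ gives strict inequality for every column other than $(w_l,0)$. Since $(w_l,0)$ is feasible, these claims imply that $\alpha_k=h(w_l)$, that $y^k=(w_l,0)$, and that (1) holds. Formula (16) then gives the next column, so we may argue by induction.

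At $x_1$ and $x_2$ we have $L\ge1-|\langle q,e\rangle|>2/5>h(w_l)$. At $(w_i,0)$ with $i<l$ we have $L=h(w_i)>h(w_l)$. The remaining columns are $(w_{i+1},-\tau_i\nu')$ with $i\le l$ even and $\nu'\in V_i$. For them

$$L=h(w_{i+1})+\tau_i(1-\langle q,\nu'\rangle),$$

and (17) gives the following.

- If $q=0$, then $L=h(w_{i+1})+\tau_i>h(w_i)\ge h(w_l)$.
- If $q=(1+\tau_l)\nu$ and $i\le l-2$, then $L\ge h(w_{i+1})-\tau_i^2\ge h(w_{i+2})\ge h(w_l)$.
- If $q=(1+\tau_l)\nu$ and $i=l$, then $\nu'\ne\nu$, so $1-\langle q,\nu'\rangle\ge5s_l-\tau_l\ge4s_l$. Hence $L\ge h(w_{l+1})+2s_l^2\ge h(w_l)$.

The claims are proved.

*The count.* Consider the phases with $\varepsilon<h(w_l)\le8\varepsilon$. For small $\varepsilon$ there are at least three of them, and together they decrease $h$ by at least $3\varepsilon$. In these phases $s_l$ has the order $\varepsilon^{1-1/p}$. By (17), their number is at least a constant times $\varepsilon^{-(1-2/p)}$.

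At least a third of them are even, and an even phase contains more than $|V_l|$ iterations. The result follows from

$$\Big(1-\frac2p\Big)+\frac{m-1}2\Big(1-\frac1p\Big)=\kappa.\qquad\square$$

### 3.4. The primal sequence need not converge

**Theorem 3.5.** *There are a problem with $Q\subset\mathbb R^5$, $K=\mathbb R^3_+$ and $f,F$ linear, satisfying (10), and a run in which every $(P_k)$ has a unique solution and $\{y^k\}$ does not converge.*

**Proof.** Let $\nu_0=e,\nu_1,\nu_2$ be an orthonormal basis of $\mathbb R^3$, and put $\nu_{l+3}=\nu_l$. Set

$$s_0=\tfrac14,\qquad s_{l+1}=s_l^{16},\qquad a_l=s_{l+2}^8=\sqrt{s_{l+3}},\qquad\eta=s_1^2/2,$$

$$A_l=(a_l,\,s_l^2\nu_l),\qquad B_l=(a_l,\,-s_l\nu_l).$$

Write $x=(\xi,a,t)\in\mathbb R\times\mathbb R\times\mathbb R^3$. Let $Q$ be the closed convex hull of the point $(\eta,A_1)$ and of the segments $[0,1]\times\{A_l\}$, $l\ne1$, and $[0,1]\times\{B_l\}$, $l\ge0$. Take

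$$f(x)=a-\beta\langle e,t\rangle,\qquad F(x)=t,\qquad\text{so that}\quad L(x,u)=a+\langle q,t\rangle.$$

On $C$ we have $f\ge a+3\|t\|$. Hence $S=[0,1]\times\{0\}$ and (10) holds. To check that a point solves (2), we check that it minimizes, over the generators of $Q$, the linear form given by the gradient of the objective at that point.

*The first iterations.* Start from $x_1=(0,B_0)$, so that $u^1=0$. The form at $(0,A_0)$ is $a-(\beta-s_0-s_0^2)\langle e,t\rangle$, which is minimal there. Thus $x_2=(0,A_0)$ and $y^2=(0,a_0,0)$.

Choose next $q=-2s_1^2\nu_1$, which satisfies (1). The form at $(\eta,A_1)$ is

$$\eta\xi+(1+a_1-a_0)a-s_1^2\langle\nu_1,t\rangle.$$

It is at most $-s_1^4/2$ at that point and at least $-s_1^4/4$ at the other generators. Thus $x_3=(\eta,A_1)$.

*The multipliers of stage $l\ge0$.* At the beginning of this stage the columns, without their first coordinate, are $A_0,\dots,A_{l+1},B_0,\dots,B_l$. The stage has two iterations, which will generate $A_{l+2}$ and then $B_{l+1}$. Denote by $(a',t')$ the point to be generated and choose

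$$q=-2t'+s_{l+2}^6\,\nu,$$

with $\nu=\nu_{l+1}$ in the first iteration and $\nu=\nu_{l+2}$ in the second.

Since $q\perp\nu_l$, we have $L=a_l$ at $A_l$ and $B_l$. At $A_{l+1}$, and at $A_{l+2}$ in the second iteration, $L>s_{l+2}^8=a_l$. For $i<l$ we have $|\langle q,\nu_i\rangle|\le2s_{i+3}=2a_i^2$, so $L\ge a_i-2a_i^2>a_l$ at $A_i$ and $B_i$.

With $b_l=s_l/(1+s_l)$ we have $(1-b_l)A_l+b_lB_l=(a_l,0)$. Hence $\alpha_k=a_l$ and (1) holds. Since $u$ has positive components, complementarity shows that this combination is the only solution of $(P_k)$. In both iterations $y^k$ is therefore the same point $(\xi_l,a_l,0)$, with $\xi_l\in[0,1]$.

*The columns of stage $l$.* The form at $(\xi_l,a',t')$ is

$$(1+a'-a_l)\,a+\langle s_{l+2}^6\nu-t',t\rangle,\qquad\text{with}\quad\tfrac12\le1+a'-a_l\le1.$$

Since $\|t'\|\ge s_{l+2}^2$ and $a'\le a_l\le\|t'\|^4$, its value at $(a',t')$ is at most $-\|t'\|^2/2$. Consider any other point $A_i$ or $B_i$.

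- If its component $t$ is not a positive multiple of $t'$, the value is at least $-s_{l+2}^6\ge-\|t'\|^2/4$.
- If $t$ is a smaller positive multiple, then $\|t\|\le\|t'\|/4$ and the value is at least $-\|t'\|^2/4$.
- If $t$ is a larger positive multiple, then $\|t'\|\le s_{i+3}=a_i^2$ and the value is at least $a_i/2-a_i^2>0$.

The stage therefore generates $(\xi_l,A_{l+2})$ and $(\xi_l,B_{l+1})$, which completes the induction.

With $\xi_{-1}=\eta$ and $\xi_0=0$, we obtain $\xi_l=(1-b_l)\xi_{l-2}+b_l\xi_{l-1}$ for $l\ge1$. Hence

$$|\xi_l-\xi_{l-1}|=\eta\prod_{i=1}^l(1-b_i).$$

This has a positive limit because $\sum b_i<\infty$. □

In this run $\Delta_k>0$ for all $k$. So the finiteness of the number of cells cannot be dropped from Theorem 3.1.

## 4. Applications and Comments

We first compare the two methods for $m\ge2$.

*Case 1: An upper bound for $\gamma=0$.* Relation (5) remains valid and gives $\Delta_k\le r_k$. On a class $r<r_k\le2r$, Lemma 2.2 applies with $g_k=F(x_{k+1})$, $\rho=r$ and $T=4r$. Summing over $r=2^l\varepsilon$, we get $k(\varepsilon)=O(\varepsilon^{-(m-1)/2})$ for **ECGM**.

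*Case 2: A lower bound for $\gamma=0$.* The following is a primal version of Nemirovski's example. Write $x=t+se\in\mathbb R^m$ with $t\perp e$, and for small $\varepsilon$ let

$$Q=\{\|t\|+|s|\le1\},\qquad f(x)=\|t\|+2\varepsilon|s|-\beta s,\qquad F(x)=x,\qquad K=\mathbb R^m_+.$$

On $C$ we have $f\ge3\|x\|$, so every condition $(G_p)$ holds with $H=1$. From $x_1=-e$, **ECGM** gives $x_2=e$ and $\alpha_2=2\varepsilon$.

For a unit vector $\nu\perp e$, the choice $q=(1+\varepsilon)\nu$ produces the column $-\nu$. If the successive vectors $\nu$ are at mutual distances at least $\sqrt{6\varepsilon}$, each such $q$ gives $L\ge2\varepsilon$ at all earlier columns. Then $\alpha_k=2\varepsilon$ and (1) holds. Hence $k(\varepsilon)$ is at least a constant times $\varepsilon^{-(m-2)/2}$.

Combining these two cases with Theorems 3.3 and 3.4, we obtain:

**Corollary 4.1.** *Under the assumptions of Theorem 3.3, the worst-case exponent over all runs is smaller for **PECGM** than for **ECGM** if $p<1+m/3$, and larger if $p>(m+3)/2$.*

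The examples of Theorem 3.4 are nonsmooth. For smooth data with quadratic growth the convergence is linear, whatever the cone.

**Proposition 4.2.** *Let $Q=\{x\mid c_i(x)\le0,\ i=1,\dots,l\}$, where the $c_i:\mathbb R^n\to\mathbb R$ are convex and all negative at some point. Suppose that $f$, $F$ and the $c_i$ have Lipschitz derivatives near $Q$, and that $(G_2)$ holds. Then every run satisfies $k(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof.** By (6), (7) and $(G_2)$ we have $\Delta_k\le r_k+H\sqrt{\gamma r_k\Delta_k}$. Hence $\Delta_k=O(r_k)$ and $\|x_{k+1}-x^*\|=O(\sqrt{r_k})$.

Let $\mu^j$ be a Karush-Kuhn-Tucker multiplier of (2) at iteration $j$. These multipliers are bounded, by (4) and the assumption on the $c_i$. The functions $\Lambda_j=L(\cdot,u^j)+\sum_i\mu_i^jc_i$ thus have uniformly Lipschitz gradients on $Q$, and $\nabla\Lambda_j(x_{j+1})=-\gamma d_j$.

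If $k<j$ and the same constraints $c_i$ are active at $x_{k+1}$ and $x_{j+1}$, then (1) and (6) give

$$r_j\le\Lambda_j(x_{k+1})-\Lambda_j(x_{j+1})\le\sqrt{\gamma r_j}\,\|x_{k+1}-x_{j+1}\|+O(\|x_{k+1}-x_{j+1}\|^2).$$

So $\|x_{k+1}-x_{j+1}\|$ is at least a constant times $\sqrt{r_j}$. Comparing volumes for each active set, we see that the number of indices with $r<r_k\le2r$ is bounded independently of $r$. Since $r_k$ is bounded and $\Delta_k=O(r_k)$, the result follows. □

Let us end with the scope of these results. The upper bounds hold for every choice of master solutions, but they assume convex data and exact minimization in (2). The runs of Theorems 3.4 and 3.5, like that of Case 2, select particular multipliers when the dual of $(P_k)$ has several solutions. They describe the algorithm as it is defined in [1], and do not exclude better behaviour under an additional selection rule.
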